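# The Price of the Classifier: Optimal Total Memory of Learned Bloom Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned Bloom filter has to store its classifier, yet the known optimality results treat the classifier as free. For every class of classifiers, we determine how much extra memory is needed to match an Adaptive Learned Bloom Filter (Ada-BF) that receives the best classifier of the class at no cost. The lower bound holds for all data structures. Up to an absolute constant factor and an additive logarithmic term, the asymptotically optimal design is always an Ada-BF driven by a randomized sketch of the classifier. For yes/no classifiers we prove a zero–one law. Either $O(\log (n/\epsilon))$ bits suffice for $n$ perfectly classified keys, or not one bit of the classical $n\log(1/\epsilon)$ can be saved. The first case occurs exactly when the class is learnable with pure differential privacy. For smooth scores we obtain tight sublinear prices: order $\sqrt n$ for random forests with any number of trees and for logistic models in unbounded dimension, and order $n^{1/3}$ for the score thresholds themselves.

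## 1 Introduction

A Bloom filter [3] stores a set $S$ of $n$ keys so that every key is accepted and a non-key is accepted with probability at most $\epsilon$, the false positive rate (FPR). Over a large universe, any structure with this guarantee needs about $n\log(1/\epsilon)$ bits [6, 9].

Kraska et al. [13] proposed to go below this limit with a classifier that recognizes keys from their features. Mitzenmacher [17] gave a model for such filters and improved them by sandwiching. Dai and Shrivastava [7] observed that a single threshold discards most of the score. Their Ada-BF, like the weighted Bloom filter [5], lets the number of hash functions $K(x)$ vary with the element.

Vaidya et al. [21] optimized the score regions. Bercea, Houen and Pagh [2] showed that for known key and query distributions, every filter needs about $\sum_{x\in S}K(x)-O(n)$ bits for a suitable choice of $K$. The use of a *given* classifier is therefore well understood. Two gaps remain.

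**The Classifier Is Not Free:** In the URL experiment of [7], the random forest takes 146Kb, next to bit arrays of 200Kb to 500Kb. Mitzenmacher [17] treats the model size as a given parameter, Malchiodi et al. [15] study it experimentally, and Sato and Matsui [19] optimize it within one architecture. To our knowledge, no result says how much memory a class of models must cost.

**No Lower Bound for Joint Designs:** A filter need not consist of a model followed by a bit array. It can compress the model for the keys and queries at hand, or use the same bits to predict and to memorize, as the Neural Bloom Filter [18] does. A lower bound on total memory must cover all such designs.

**Motivation:** Ada-BF needs very little from its classifier. If $K(x)$ is replaced by a random estimate, correctness is unaffected, provided insertion and lookup use the same estimate. An unbiased error of size $\eta$ costs only about $\eta^2$ bits per key. This suggests storing a noisy sketch of $K$ in place of the model. The main question is whether anything else can do substantially better.

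**Our Contributions:** We call the unavoidable extra memory the *price* of a class.

1. We characterize the price of every class by a one-way communication problem about a single query (Theorem 1). When the price is linear in $n$, we determine its leading constant exactly (Theorem 2).
2. We show that the classical lower bound survives the promise that some classifier in a class $\mathcal H$ is perfect. The one-way communication complexity of $\mathcal H$ replaces the universe size (Theorem 3). This gives the zero–one law.
3. We compute the price, up to absolute constants, for random forests, logistic models and monotone score partitions (Theorems 4–6).

Several ingredients are known. Balancing description length against accuracy is the index of resolvability of Barron and Cover [1]. Our sketches are close to the approximate description length of Daniely and Granot [8]. That short descriptions generalize, and that weak prediction can be amplified, goes back to [4] and [20]. We use the mutual-information form of the first principle [22]. The link between communication and privacy is due to Feldman and Xiao [10]. What is new is the converse for filters: from any filter we extract a sketch that is nearly as good.

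**Notations:** Logarithms $\log$ are binary. The divergence $\mathrm{KL}$ and the mutual information $I$ are in nats. We write $[N]=\{1,\dots,N\}$. The letters $c,C$ and the symbols $O,\Omega,\Theta$ stand for positive absolute constants.

## 2 Review: Ada-BF and General Filters

**Elements:** An element is a pair $e=(x,a)\in U=X\times[N]$. The classifier sees the feature vector $x$ and ignores the identifier $a$. In the virus scan task of [7], these correspond to the file attributes and the MD5 signature. We take $X$ finite. For infinite $X$, each complexity measure below means its supremum over finite subsets of $X$.

**Ada-BF:** A *rule* is a function $K:X\to[0,k]$, where $k\ge1$. We write $K(e)=K(x)$. A rule combines a classifier with the map from scores to hash counts.

In a half-full array, Ada-BF accepts a non-key $e$ with probability $2^{-K(e)}$ and uses about $1.44\sum_{e\in S}K(e)$ bits. Our benchmark is the ideal version, with real hash counts and without the factor $1.44$. The plain, sandwiched, disjoint and partitioned learned filters correspond to rules with finitely many values.

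**General filter:** A filter has a free public random string $r$, which models its hash functions. For each $r$ it has a prefix-free set of memory contents $z$, and each $z$ determines an accepted set $A=A(r,z)\subseteq U$. Nothing else is assumed about the lookup algorithm.

Fix a class $\mathcal K$ of rules. The filter may be designed for $\mathcal K$ and $n$. Its builder sees $r$, a rule $K\in\mathcal K$, a set $S$ of at most $n$ keys, and the exact distribution $Q$ of the non-key queries. It must output $z$ with $S\subseteq A(r,z)$. The filter has *overhead* $\rho$ if, for all $K$, $S$ and $Q$,

$$
\mathbb E\,Q(A)\le \mathbb E_{e\sim Q}\,2^{-K(e)}
\qquad\text{and}\qquad
\mathbb E|z|\le\sum_{e\in S}K(e)+\rho .
$$

The **price** $\Pi(n)\ge 0$ of $\mathcal K$ is the infimum of the overhead over all filters. Since $K$ may be chosen after seeing $S$ and $Q$, this is the extra memory needed to match the best ideal Ada-BF of the class with a free classifier. Whenever we discuss $\Pi$, we assume $N\ge n^22^k$.

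## 3 An Optimal Design: Sketched Ada-BF

### 3.1 Simplifying the Classifier

A *$(b,\delta)$-sketch* of $\mathcal K$ is a randomized prefix-free encoding of each $K\in\mathcal K$ with expected length at most $b$. The encoding and the public randomness determine a function $\hat K:X\to[0,\infty)$ such that, for every $x$,

$$
\mathbb E\,2^{-\hat K(x)}\le2^{-K(x)}
\qquad\text{and}\qquad
\mathbb E\,\hat K(x)\le K(x)+\delta. \tag{1}
$$

The sketch is computed from $K$ alone. Define

$$
\Psi(n)=\inf\{\,b+n\delta:\ \mathcal K\text{ has a }(b,\delta)\text{-sketch}\,\}.
$$

The constant function $\hat K=k$ shows that $\Psi(n)\le nk$. The *sketched Ada-BF* stores a sketch, followed by an ideal Ada-BF for $\hat K$.

**Lemma 1:** Sketched Ada-BFs give $\Pi(n)\le\Psi(n)+2\log(1+2nk)+1$. They do not use $Q$, and they accept each individual non-key $e$ with probability at most $2^{-K(e)}$.

In particular, sketching does not increase the FPR under any fixed change of the query distribution.

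### 3.2 Analysis of Sketched Ada-BF

Our main result is the converse.

**Theorem 1:** For every class $\mathcal K$ and every $n$,

$$
c\cdot\min\{\Psi(n),\,n/k\}-1\ \le\ \Pi(n)\ \le\ \Psi(n)+2\log(1+2nk)+1 .
$$

So once $K$ is chosen, and as long as $\Psi(n)\le n/k$, knowing the queries, fitting the keys and mixing the model with the array together save at most a constant factor of the overhead, apart from the logarithmic term.

The proof reads a classifier out of an arbitrary filter. The score of $x$ is the fraction of identifiers that the filter accepts at $x$. With random identifiers, covering the keys already consumes about $\sum_{e\in S}K(e)$ bits. Only the overhead is left to describe the rule or to adapt to the features of the keys. The extracted score must therefore be nearly as accurate on new features as on stored ones. It may still be far too small on rare occasions, and we repair this by averaging two independent copies.

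Theorem 1 settles every class with $\Psi(n)=o(n)$. For the other classes we get the exact leading term. Let $\delta_*$ be the infimum of those $\delta$ for which, for some finite $b$, the class has a $(b,\delta)$-sketch on every finite subset of $X$.

**Theorem 2:** For every class $\mathcal K$, we have $\Pi(n)\ge n\delta_*-2$ for all $n$. Moreover,

$$
\lim_{n\to\infty}\Pi(n)/n=\lim_{n\to\infty}\Psi(n)/n=\delta_* .
$$

## 4 A Zero–One Law for Yes/No Classifiers

We now consider the most favorable setting for the original learned Bloom filter. Let $\mathcal H$ be a family of subsets of $X$. The builder is given $h\in\mathcal H$ such that all keys have features in $h$ and all non-key queries have features outside $h$. A free classifier would need no memory and make no errors.

Let $M(n,\epsilon)$ be the infimum, over all filters that achieve FPR $\epsilon\le1/2$ on all such instances, of the worst-case expected memory. Identifiers play no role here, and any $N\ge1$ is allowed.

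Let $R$ be the one-way public-coin communication complexity of $\mathcal H$. This is the number of bits that Alice, who holds $h$, must send so that Bob, who holds $x$, decides whether $x\in h$ with error at most $1/3$. We assume $R\ge1$.

**Theorem 3:** For every $\mathcal H$, $n$ and $\epsilon$, we have $M(n,\epsilon)\le CR\log(2n/\epsilon)$. If $n\le\epsilon R/C$, then

$$
M(n,\epsilon)\ \ge\ n\log\frac1\epsilon-\frac{Cn^2}{\epsilon R}.
$$

For the family of all subsets of a universe of size $u$, we have $R=\Theta(u)$. The inequality then becomes the classical bound with its finite-universe correction [6, 9]. Separating the cases $R<\infty$ and $R=\infty$ gives the following.

**Corollary 1 (zero–one law):** Every class $\mathcal H$ satisfies exactly one of these statements.

1. $R<\infty$, and $M(n,\epsilon)=O(R\log(n/\epsilon))$ for all $n$ and $\epsilon$.
2. $R=\infty$, and $M(n,\epsilon)\ge n\log(1/\epsilon)$ for all $n$ and $\epsilon$.

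Thus a guaranteed saving of one bit, at one value of $n$ and $\epsilon$, implies filters of logarithmic size for every $n$.

Feldman and Xiao [10, Theorems 1.1 and 2.5], building on work of Beimel, Nissim and Stemmer, proved that $R$ equals, up to constant factors, the sample complexity of PAC learning $\mathcal H$ with pure differential privacy (at constant privacy, accuracy and confidence). So the first case holds exactly when $\mathcal H$ is privately learnable, with a sample size that is bounded over finite subdomains.

Neither the VC dimension nor the Littlestone dimension decides the question. Thresholds on $w$-bit numbers have VC dimension 1 and $R=\Theta(w)$. Lines in finite planes have Littlestone dimension 2 and unbounded $R$ [10].

## 5 Applications

### 5.1 Class 1: Random Forests

Let $X=\{0,\dots,2^w-1\}^d$. Consider decision trees with axis-parallel splits, at most $\ell\ge2$ leaves, and leaf labels in $[0,1]$. A score $s$ is a convex combination of any number of such trees, and the rule is $K=k(1-s)$. Put $L=\ell(w+\log d)$, roughly the size of one tree.

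**Theorem 4:** For $n\ge L$, random forests have price $O(k\sqrt{nL})$. If $d\ge n\ge Ck^4L^2$, the price is $\Theta(k\sqrt{nL})$.

The bound is attained by keeping about $k\sqrt{n/L}$ randomly sampled trees.

### 5.2 Class 2: Logistic and Kernel Models

Let $X$ be the unit ball of $\mathbb R^d$, and let $B\ge1$. The rules are $K_v(x)=\log(1+2^{B\langle v,x\rangle})$ with $\|v\|\le1$, so $k=B+1$. The FPR at $x$ is then the probability predicted by a logistic model.

**Theorem 5:** In every dimension, logistic models have price $O(B\sqrt n)$. If $d\ge n\ge CB^4$, the price is $\Theta(B\sqrt n)$.

The upper bound does not depend on $d$, so it also covers kernel feature spaces.

### 5.3 Class 3: Score Thresholds

Suppose a fixed classifier is free and outputs a $w$-bit score. The filter must still record how scores are mapped to hash counts. Let $X=\{0,\dots,2^w-1\}$, and let $\mathcal K$ contain all non-increasing rules.

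**Theorem 6:** For $n\ge w$, this class has price $O((kw)^{2/3}n^{1/3})$. If $2^w\ge n\ge Ck^4w$, the price is $\Theta((kw)^{2/3}n^{1/3})$.

The analysis in [7] favors a large number $g$ of score groups. Once the thresholds are paid for, $g=\Theta((nk^2/w)^{1/3})$ groups attain the optimal order.

### 5.4 Discussion: Smooth Scores versus a Hard Threshold

Replace the logistic rule by a hard threshold, with $K=0$ on a halfspace and $K=k$ elsewhere. By definition, $\Pi(n)\ge M(n,2^{-k})$. Halfspaces have $R=\infty$ already for $d=2$, since they contain thresholds on angles. The price therefore rises from $O(B\sqrt n)$ to at least $nk$, the cost of a filter that uses no learning. Using the score smoothly is what makes this model affordable in the worst case.

The scope of our results is as follows. They concern static filters and expected memory. The lower bounds are worst-case over workloads, and those of Theorems 4 and 5 require high dimension. Running time is not addressed: the three sketches are simple to compute, but the ideal Ada-BF in Lemma 1 is built by exhaustive search.

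## 6 Conclusion

The memory that a class of classifiers costs a filter is governed by how cheaply the hash count of one query can be estimated. A sketch followed by an Ada-BF is asymptotically optimal among all data structures, up to a constant factor and a logarithmic term in the overhead. For yes/no classifiers, learning gives a guaranteed saving exactly when private learning is possible. The sharp constant in the sublinear regime remains open.

## References

[1] A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.

[2] I. Bercea, J. B. T. Houen, R. Pagh. Daisy Bloom filters. arXiv:2205.14894.

[3] B. Bloom. Space/time trade-offs in hash coding with allowable errors. *CACM*, 1970.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inf. Process. Lett.*, 1987.

[5] J. Bruck, J. Gao, A. Jiang. Weighted Bloom filter. *ISIT*, 2006.

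[6] L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman. Exact and approximate membership testers. *STOC*, 1978.

[7] Z. Dai, A. Shrivastava. Adaptive learned Bloom filter (Ada-BF): Efficient utilization of the classifier. arXiv:1910.09131.

[8] A. Daniely, E. Granot. Generalization bounds for neural networks via approximate description length. arXiv:1910.05697.

[9] M. Dietzfelbinger, R. Pagh. Succinct data structures for retrieval and approximate membership. *ICALP*, 2008.

[10] V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. arXiv:1402.6278.

[11] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

[12] D. Kane, J. Nelson, D. Woodruff. On the exact space complexity of sketching and streaming small norms. *SODA*, 2010.

[13] T. Kraska, A. Beutel, E. Chi, J. Dean, N. Polyzotis. The case for learned index structures. *SIGMOD*, 2018.

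[14] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.

[15] D. Malchiodi et al. A critical analysis of classifier selection in learned Bloom filters. arXiv:2211.15565.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.

[17] M. Mitzenmacher. A model for learned Bloom filters, and optimizing by sandwiching. *NeurIPS*, 2018.

[18] J. Rae, S. Bartunov, T. Lillicrap. Meta-learning neural Bloom filters. *ICML*, 2019.

[19] A. Sato, Y. Matsui. Cascaded learned Bloom filter for optimizing model-filter size balance and fast rejection. arXiv:2502.03696.

[20] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

[21] K. Vaidya, E. Knorr, T. Kraska, M. Mitzenmacher. Partitioned learned Bloom filter. arXiv:2006.03176.

[22] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

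## Appendix A: Proof of the Statements

We use two standard facts.

**Fact 1 (sampling, [11]):** Let $\nu$ be a distribution on a finite set, and suppose an infinite sequence of independent samples from $\nu$ is public. A sender who knows $\mu$ can select an index whose sample has law exactly $\mu$. The index has a prefix-free encoding of expected length $O(1+\mathrm{KL}(\mu\|\nu))$.

**Fact 2 (minimax):** Let $F_1,\dots,F_m$ be convex lower semicontinuous functions from a compact convex set to $(-\infty,\infty]$. Suppose that for every probability vector $P$ of full support, some $\mu$ satisfies $\sum_iP_iF_i(\mu)\le t$. Then some $\mu$ satisfies $F_i(\mu)\le t$ for all $i$.

Indeed, the set of real vectors that dominate some $(F_i(\mu))_i$ is nonempty, closed, convex, upward closed and bounded below. If it missed $(t,\dots,t)$, strict separation would give a probability vector violating the hypothesis, and a small perturbation would give one of full support.

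**Proof of Lemma 1:** Take a $(b,\delta)$-sketch. Since $\Psi(n)\le nk$, we may assume $\delta\le k$. Let $\xi_{j,e}$, for $j\ge1$ and $e\in U$, be further independent public variables, uniform on $[0,1]$. Let $J$ be the first $j$ such that $\xi_{j,e}\le2^{-\hat K(e)}$ for all $e\in S$. Store the sketch and $J$, and accept $e$ when $\xi_{J,e}\le2^{-\hat K(e)}$.

All keys are accepted. For a non-key $e$, the variable $\xi_{J,e}$ is uniform and independent of $\hat K$. So $e$ is accepted with probability $\mathbb E2^{-\hat K(e)}\le2^{-K(e)}$.

Given $\hat K$, the index $J$ is geometric with mean $2^{\sum_{e\in S}\hat K(e)}$. By Jensen's inequality,

$$
\mathbb E\log J\le\sum_{e\in S}K(e)+n\delta\le2nk .
$$

The Elias code of $J$ has length at most $\log J+2\log(1+\log J)+1$. A second use of Jensen's inequality bounds the overhead by $b+n\delta+2\log(1+2nk)+1$. $\square$

The lower bounds rest on two lemmas. The first replaces memory by a divergence and removes the builder's knowledge of $Q$.

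**Lemma 2:** Every filter has a distribution $\nu$ on subsets of $U$ with the following property. Fix $S$, a nonempty set $V\subseteq U\setminus S$, a function $p$ on $V$, and a budget $m$. Suppose that for every $Q$ on $V$, the builder achieves $\mathbb E|z|\le m$ and $\mathbb E\,Q(A)\le\mathbb E_Q\,p$. Then there is a distribution $\alpha_S$ on supersets of $S$ with

$$
\mathrm{KL}(\alpha_S\|\nu)\le m\ln2
\qquad\text{and}\qquad
\Pr_{A\sim\alpha_S}[e\in A]\le p(e)\quad\text{for all }e\in V .
$$

**Proof of Lemma 2:** Draw $r$, then draw $z$ with probability proportional to $2^{-|z|}$, and let $\nu$ be the law of $A(r,z)$. By Kraft's inequality, $z$ has conditional probability at least $2^{-|z|}$. Hence the law of $(r,z)$ produced by any builder has divergence at most $\mathbb E|z|\ln2$ from this reference law. By data processing, the same bound holds for the law of its accepted set relative to $\nu$.

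The distributions $\alpha$ on supersets of $S$ with $\mathrm{KL}(\alpha\|\nu)\le m\ln2$ form a compact convex set. Apply Fact 2 with $F_e(\alpha)=\Pr_\alpha[e\in A]-p(e)$ and $t=0$. $\square$

For a set $A\subseteq U$ and a rule $K$, define

$$
f_A(x)=\frac{|\{a:(x,a)\in A\}|}{N},\qquad u_A(x)=2^{K(x)}f_A(x).
$$

The function $f_A$ can be computed without knowing $K$. It reproduces the rule exactly when $u_A=1$.

**Lemma 3:** Suppose a filter has overhead $\rho$, and let $\nu$ be as in Lemma 2. Let $\lambda\ge0$ and $G(u)=ue^{\lambda(1-u)}$. For every $K\in\mathcal K$ there is a distribution $\mu$ on subsets of $U$ such that, for all $x\in X$,

$$
\mathbb E_\mu\,u_A(x)\le1+1/n, \tag{2}
$$

$$
\mathrm{KL}(\mu\|\nu)-n\ln\mathbb E_\mu\,G(u_A(x))\le\rho\ln2+\lambda. \tag{3}
$$

**Proof of Lemma 3:** Fix $K$ and a distribution $P$ on $X$. Draw $x_1,\dots,x_n$ from $P$ and $a_1,\dots,a_n$ uniformly from $[N]$, all independently. Let $S=\{(x_i,a_i):i\in[n]\}$. Draw $A$ from the distribution $\alpha_S$ of Lemma 2, applied with $V=U\setminus S$, $p=2^{-K}$ and $m=\sum_{e\in S}K(e)+\rho$. Let $\mu$ be the marginal law of $A$.

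At most $n$ elements are keys. So for every $S$ and every $x$,

$$
\mathbb E[u_A(x)\mid S]\le1+n2^k/N\le1+1/n. \tag{4}
$$

This gives (2). Since (4) holds conditionally on $S$, it also gives $\mathbb E\,u_A(x_i)\le1+1/n$.

Write $\mathbf x=(x_i)$ and $\mathbf a=(a_i)$. The chain rule gives

$$
\mathbb E\,\mathrm{KL}(\alpha_S\|\nu)=\mathrm{KL}(\mu\|\nu)+I(A;\mathbf x)+I(A;\mathbf a\mid\mathbf x).
$$

We bound three of these terms.

- The left side is at most $(\sum_i\mathbb EK(x_i)+\rho)\ln2$. Repeated elements only reduce the budget.
- The $x_i$ are independent, so $I(A;\mathbf x)\ge\sum_iI(A;x_i)$.
- Given $A$ and $\mathbf x$, the identifier $a_i$ has at most $Nf_A(x_i)$ possible values. So $I(A;\mathbf a\mid\mathbf x)\ge-\sum_i\mathbb E\ln f_A(x_i)$.

Together these give

$$
\mathrm{KL}(\mu\|\nu)+\sum_{i=1}^n\big[I(A;x_i)-\mathbb E\ln u_A(x_i)\big]\le\rho\ln2. \tag{5}
$$

The Donsker–Varadhan inequality states that $\mathrm{KL}(\mu'\|\mu)\ge\mathbb E_{\mu'}\ln Z-\ln\mathbb E_\mu Z$ for $Z\ge0$. For each $x$, apply it with $\mu'$ the law of $A$ given $x_i=x$, and with $Z=G(u_A(x))$. This $Z$ is positive under $\mu'$, because $A$ contains a key with feature $x$. Averaging over $x$ gives

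$$
I(A;x_i)\ge\mathbb E\ln u_A(x_i)+\lambda\big(1-\mathbb E\,u_A(x_i)\big)-\mathbb E_{x\sim P}\ln\mathbb E_\mu G(u_A(x)).
$$

The middle term is at least $-\lambda/n$. Substituting into (5) proves (3) on average over $x\sim P$.

Finally, (2) defines a compact convex set of distributions that does not depend on $P$. The left side of (3) is convex and lower semicontinuous in $\mu$. Fact 2 now gives one $\mu$ that works for all $x$. $\square$

**Proof of Theorem 1:** The upper bound is Lemma 1. For the lower bound, take a filter with overhead $\rho$ and put $\beta=(\rho\ln2+1)/n\ge1/n$. We show that

$$
\Psi(n)=O(n\beta+nk\beta^2). \tag{6}
$$

This suffices: either $\rho+1\ge n/k$, or $k\beta\le1$ and (6) gives $\Psi(n)=O(\rho+1)$. If $\beta>1$, then (6) follows from $\Psi(n)\le nk$. So assume $\beta\le1$.

*Step 1: the extracted score is accurate.* Fix $K$, and take $\mu$ from Lemma 3 with $\lambda=1/2$. Fix $x$, and write $u=u_A(x)$ for $A\sim\mu$. From $e^t\ge1+t$ we get

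$$
G(u)\le\frac{2u}{1+u}\le\frac{1+u}2 .
$$

By (2), $\mathbb EG(u)\le1+1/(2n)$, so (3) gives $\mathrm{KL}(\mu\|\nu)\le n\beta$. Since divergence is nonnegative, (3) also gives $\mathbb EG(u)\ge e^{-\beta}\ge1-\beta$. Therefore $\mathbb E\frac{1-u}{1+u}\le\beta$.

Let $\Delta(u)=(1-u)^2/(1+u)$. This function is nonnegative and convex, and

$$
\Delta(u)+(1-u)=2\,\frac{1-u}{1+u}.
$$

By (2), $\mathbb E(1-u)\ge-\beta$. We conclude that

$$
\mathbb E(1-u)\le2\beta,\qquad\mathbb E\,\Delta(u)\le3\beta. \tag{7}
$$

*Step 2: the sketch.* By Fact 1, two independent samples $A_1,A_2\sim\mu$ can be encoded in $O(n\beta)$ expected bits. Put $\gamma=\beta2^{-k}$, and define $\hat K\ge0$ by

$$
2^{-\hat K(x)}=\frac{\frac12\big(f_{A_1}(x)+f_{A_2}(x)\big)+\gamma}{1+2\beta}.
$$

The decoder needs only $\nu$, $\beta$ and $k$, none of which depends on $K$. Let $\bar u=\frac12(u_{A_1}(x)+u_{A_2}(x))$. Then

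$$
\frac{\bar u+\gamma}{1+2\beta}\le2^{K(x)-\hat K(x)}\le\frac{\bar u+\beta}{1+2\beta}.
$$

The right inequality and (2) give the first condition in (1). The left inequality gives

$$
(\hat K(x)-K(x))\ln2\le2\beta-\ln(\bar u+\gamma).
$$

*Step 3: the loss per key.* If $\bar u\ge1/4$, then

$$
-\ln(\bar u+\gamma)\le\frac1{\bar u}-1=(1-\bar u)+\frac{(1-\bar u)^2}{\bar u}\le(1-\bar u)+5\Delta(\bar u).
$$

If $\bar u<1/4$, both samples have $u<1/2$, and hence $\Delta(u)\ge1/6$. By (7), Markov's inequality and independence, this event has probability at most $(18\beta)^2$. On this event, $-\ln(\bar u+\gamma)\le k+\ln(1/\beta)$, while $(1-\bar u)+5\Delta(\bar u)\ge0$.

Combining the two cases with (7) and the convexity of $\Delta$,

$$
\mathbb E[\hat K(x)-K(x)]\ln2\le19\beta+324\beta^2\big(k+\ln(1/\beta)\big)=O(\beta+k\beta^2).
$$

So we have a sketch with $b=O(n\beta)$ and $\delta=O(\beta+k\beta^2)$. This proves (6). $\square$

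**Proof of Theorem 2:** Fix $n$, a number $\rho>\Pi(n)$, and a finite subset of $X$. Lemma 3 with $\lambda=0$ gives, for each $K$, a distribution $\mu$ with

$$
\mathrm{KL}(\mu\|\nu)\le\rho\ln2+1,\qquad2^{-\rho/n}\le\mathbb E_\mu u_A(x)\le1+1/n\quad\text{for all }x.
$$

Encode $T$ independent samples from $\mu$ in $O(T(\rho+1))$ expected bits. Let $\bar f$ and $\bar u$ be the averages of their functions $f_A$ and $u_A$. For $\gamma>0$, set

$$
2^{-\hat K}=\frac{\bar f+\gamma2^{-k}}{1+1/n+\gamma}.
$$

As before, $\hat K\ge0$ and the first condition in (1) holds.

Since $0\le u_A\le2^k$, we have $\mathbb E|\bar u-\mathbb E\bar u|\le2^k/\sqrt T$. The function $t\mapsto-\ln(t+\gamma2^{-k})$ is $(2^k/\gamma)$-Lipschitz for $t\ge0$. Hence

$$
\mathbb E[\hat K(x)-K(x)]\ln2\le\frac{\rho\ln2+1}n+\gamma+\frac{4^k}{\gamma\sqrt T}.
$$

Neither this bound nor the size of the sketch depends on the finite subset. Taking $\gamma$ small and then $T$ large gives $n\delta_*\le\rho+\log e$. Thus $\Pi(n)\ge n\delta_*-2$.

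Conversely, for every $\delta>\delta_*$ there is a $b$ with $\Psi(n)\le b+n\delta$ for all $n$. Lemma 1 now gives both limits. $\square$

**Proof of Theorem 3:** *Upper bound.* By majority vote, $O(R\log(2n/\epsilon))$ bits suffice for error $\epsilon/(2n)$. Run independent copies of this protocol until one accepts all keys. Store the number of that copy and its message.

Each copy succeeds with probability at least $1/2$. So its number takes $O(1)$ expected bits, and conditioning on success at most doubles the error on any non-key.

*Lower bound.* Use only elements with identifier 1, and identify them with their features. Suppose a filter uses $m$ expected bits, and

$$
\Gamma=n\ln(1/\epsilon)-m\ln2>0 .
$$

We build a protocol for $\mathcal H$. The cases $h=\emptyset$ and $h=X$ take $O(1)$ bits, so fix any other $h\in\mathcal H$.

Let $P$ be a distribution on $h$. Draw keys $x_1,\dots,x_n$ independently from $P$. Draw $A\sim\alpha_S$ from Lemma 2, applied with $V=X\setminus h$ and $p=\epsilon$. The marginal law $\mu$ of $A$ accepts each point outside $h$ with probability at most $\epsilon$. As in Lemma 3,

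$$
\mathrm{KL}(\mu\|\nu)+\sum_iI(A;x_i)\le m\ln2 .
$$

Given $x_i=x$, the event $x\in A$ is certain. So $I(A;x_i)\ge-\mathbb E_{x\sim P}\ln\Pr_\mu[x\in A]$.

By Fact 2, there is a single distribution $\mu_h$ that accepts each point outside $h$ with probability at most $\epsilon$ and satisfies

$$
\mathrm{KL}(\mu_h\|\nu)-n\ln\Pr_{\mu_h}[x\in A]\le m\ln2\qquad\text{for all }x\in h.
$$

Write $\min_{x\in h}\Pr_{\mu_h}[x\in A]=(1+\eta_0)\epsilon$. Then

$$
\mathrm{KL}(\mu_h\|\nu)+\Gamma\le n\ln(1+\eta_0)\le n\eta_0 .
$$

In particular, $\Gamma/n\le\eta_0\le1/\epsilon$. Let $\eta$ be the integer power of two in $(\eta_0/2,\eta_0]$, and put

$$
T=\left\lceil\frac{24(1+\eta)}{\epsilon\eta^2}\right\rceil\le\frac{25(1+\eta)}{\epsilon\eta^2}.
$$

Alice sends $\eta$, which takes $O(1+|\log\eta|)$ bits. She then sends one sample of $\mu_h^{\otimes T}$, using Fact 1 with reference $\nu^{\otimes T}$. Bob answers yes if at least $(1+\eta/2)\epsilon T$ of the $T$ sets contain $x$.

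For $x\in h$, this count stochastically dominates $\mathrm{Bin}(T,(1+\eta)\epsilon)$. For $x\notin h$, it is dominated by $\mathrm{Bin}(T,\epsilon)$. By Chebyshev's inequality, the error is at most $4(1+\eta)/(\epsilon\eta^2T)\le1/6$. Also,

$$
T\cdot\mathrm{KL}(\mu_h\|\nu)\le2n\eta T\le\frac{50n}\epsilon\Big(1+\frac{2n}\Gamma\Big).
$$

So the expected message length is $O((n/\epsilon)(1+n/\Gamma))$, including the cost of $\eta$. Aborting at six times this bound adds at most $1/6$ to the error. Hence

$$
R\le C_1\,\frac n\epsilon\Big(1+\frac n\Gamma\Big)
$$

for an absolute constant $C_1$. If $n\le\epsilon R/(2C_1)$, this gives $\Gamma\le2C_1n^2/(\epsilon R)$, as required. $\square$

The three applications share one lower bound for sketches. It combines augmented indexing with a gap-Hamming argument, in the manner of [12].

**Lemma 4:** Suppose $\mathcal K$ contains rules $K_\theta$ indexed by $\theta=(\theta_1,\dots,\theta_D)\in(\{0,1\}^m)^D$. Let $a>0$ satisfy $a^2m\le1$. Suppose that for every $t$, every prefix $\theta_{<t}$ and every $\sigma\in\{0,1\}^m$, there are a feature $x_\sigma$ and a function $\psi_\sigma$ on $\{0,\dots,m\}$ such that

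- $K_\theta(x_\sigma)=\psi_\sigma(\langle\sigma,\theta_t\rangle)$ for all $\theta$ with that prefix, and
- $|\psi_\sigma(i)-\psi_\sigma(j)|\ge a|i-j|$ for all $i,j$.

Then $\Psi(n)\ge c\min\{mD,\,na^2m\}$.

**Proof of Lemma 4:** Take a $(b,\delta)$-sketch and put $\zeta=a\sqrt m/24$. It suffices to show that $\delta\le\zeta^2/200$ implies $b\ge0.06\,mD$.

Let $y=(K(x)-\hat K(x))\ln2$. By (1), $\mathbb E[e^y-1-y]\le\delta\ln2$. The integrand is nonnegative, and it is at least $(\zeta\ln2)^2/3$ when $|y|\ge\zeta\ln2$. Therefore

$$
\Pr\big[|\hat K(x)-K(x)|>\zeta\big]\le5\delta/\zeta^2\le1/40 .
$$

Let $\theta$ be uniform, and let $W$ consist of the sketch of $K_\theta$ and the public randomness. Fix $t$. Given $W$ and $\theta_{<t}$, call $v\in\{0,1\}^m$ *plausible* if

$$
|\hat K(x_\sigma)-\psi_\sigma(\langle\sigma,v\rangle)|\le\zeta
$$

for more than three quarters of all $\sigma$. By Markov's inequality, $\theta_t$ is plausible with probability at least $0.9$.

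If $v$ and $v'$ are both plausible, then $|\langle\sigma,v-v'\rangle|\le\sqrt m/12$ for more than half of all $\sigma$. Suppose they differ in $j\ge m/4$ positions. Then $\langle\sigma,v-v'\rangle$ is a shifted $\mathrm{Bin}(j,1/2)$ variable, so each value has probability at most $\min\{1/2,\,2/\sqrt m\}$. The interval $[-\sqrt m/12,\sqrt m/12]$ contains one integer if $\sqrt m<12$, and at most $\sqrt m/4$ integers otherwise. In both cases it has probability at most $1/2$, a contradiction.

So choosing any plausible vector (or any vector, if none is plausible) recovers $\theta_t$ with an expected fraction of at most $0.35$ wrong coordinates. The binary entropy of $0.35$ is below $0.94$. By Fano's inequality in each coordinate and concavity, the entropy of $\theta_t$ given $W$ and $\theta_{<t}$ is at most $0.94m$ bits.

Summing over $t$, we see that $W$ carries at least $0.06\,mD$ bits of information about $\theta$. The public randomness is independent of $\theta$, so $b\ge0.06\,mD$. $\square$

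In each remaining proof we bound $\Psi(n)$ from both sides. The additive logarithm in Theorem 1 is always absorbed by the claimed bound. Under the stated hypotheses for tightness, the claimed bound is at most $n/k$ and exceeds a large constant. Theorem 1 then transfers both bounds to $\Pi(n)$.

**Proof of Theorem 4:** *Upper bound.* We use Maurey's sampling argument [16]. Let $m=\lceil k\sqrt{n/L}\rceil$. Sample $m$ trees independently according to their weights, and round each leaf label to $0$ or $1$ without bias. The result takes $O(mL)$ bits.

At each $x$, the average $\hat s(x)$ of these trees is a mean of $m$ independent Bernoulli variables with expectation $s(x)$. Put $\delta=k^2\ln2/(8m)$ and $\hat K=k(1-\hat s)+\delta$. Hoeffding's lemma gives $\mathbb E\,2^{k(\hat s-s)}\le2^\delta$, so (1) holds. Thus

$$
\Psi(n)=O(mL+nk^2/m)=O(k\sqrt{nL}).
$$

*Lower bound.* Let $p=\lfloor\frac14\log d\rfloor\ge1$. On a group of $2^p$ coordinates, consider the stumps $\mathbf 1[x_j>v]$ with $0\le j<2^p$ and $0\le v<2^{w-1}$. Describe a stump by $p+w-1$ bits: first the digits of $j$, then the complemented digits of $v$, most significant first.

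Given the earlier bits, each bit is the value of the stump at a known point.

- For a digit of $j$, set $x_i=2^w-1$ if $i$ has a 1 in that digit, and $x_i=0$ otherwise.
- For a digit of $v$, set every coordinate to the number formed by the known digits of $v$, followed by $10\cdots0$.

Every stump is zero at the zero vector.

The OR of $\ell-1$ stumps on disjoint groups is a tree with $\ell$ leaves. It is described by $D=(\ell-1)(p+w-1)=\Omega(L)$ bits. Each bit is read as above, with the other groups set to zero.

Take the average of $m$ such trees on disjoint coordinates, with $m$ as in the upper bound. There are enough coordinates, because $m\ell\le2k\sqrt{n\ell}\le n^{3/4}\le d/2^p$.

Let $\theta_t$ list the $t$-th bits of the $m$ trees. Define $x_\sigma$ by giving tree $i$ the point that reads its $t$-th bit if $\sigma_i=1$, and the zero vector otherwise. Then

$$
K_\theta(x_\sigma)=k-\frac km\langle\sigma,\theta_t\rangle .
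$$

Since $m\ge k^2$, Lemma 4 applies with $a=k/m$. It gives $\Psi(n)=\Omega(\min\{mL,\,nk^2/m\})=\Omega(k\sqrt{nL})$. $\square$

**Proof of Theorem 5:** Let $m=\lceil B\sqrt n\rceil$ and $\phi(y)=\log(1+2^{By})$. Then $0\le\phi'\le B$ and $0\le\phi''\le B^2/4$.

*Upper bound.* We use random-hyperplane signs, as in inner product protocols [14]. Add a coordinate on which every $x$ is zero, so that we may assume $\|v\|=1$. Let $g_1,\dots,g_m$ be public standard Gaussian vectors. Store the $m$ signs of $\langle g_j,v\rangle$, and let

$$
Y=\frac{\sqrt{\pi/2}}m\sum_{j=1}^m\operatorname{sign}\langle g_j,v\rangle\,\langle g_j,x\rangle .
$$

Put $y=\langle v,x\rangle$. Each summand is distributed as $y|Z|+\|x-yv\|Z'$, where $Z,Z'$ are independent standard normals. This is a 1-Lipschitz function of $(Z,Z')$ with mean $y\sqrt{2/\pi}$. So $\mathbb EY=y$, and Gaussian concentration gives

$$
\mathbb E\,e^{t(Y-y)}\le e^{\pi t^2/(4m)}\quad\text{for all }t,\qquad\operatorname{Var}Y\le\frac\pi{2m}.
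$$

Set $\hat K=\phi(Y)+B^2/m$. By convexity, $\phi(Y)\ge\phi(y)+\phi'(y)(Y-y)$. Hence $\mathbb E\,2^{-\phi(Y)}\le2^{-\phi(y)+B^2/m}$, which is the first condition in (1). Taylor's theorem gives $\mathbb E\,\phi(Y)\le\phi(y)+B^2/m$. So this is an $(m,2B^2/m)$-sketch, and $\Psi(n)=O(B\sqrt n)$.

*Lower bound.* We have $m\le d$. Take $D=1$, $v=\theta_1/\sqrt m$ and $x_\sigma=\sigma/\sqrt m$. Then $K_v(x_\sigma)=\phi(\langle\sigma,\theta_1\rangle/m)$. Since $\phi'\ge B/2$ on $[0,\infty)$, Lemma 4 applies with $a=B/(2m)$. It gives $\Psi(n)=\Omega(\min\{m,\,nB^2/m\})=\Omega(B\sqrt n)$. $\square$

**Proof of Theorem 6:** Let $g$ be the largest power of two that is at most $(nk^2/w)^{1/3}$, and put $a=k/g$.

*Upper bound.* Let $\xi$ be uniform on $[0,1)$, and set $\tilde K=a\lfloor K/a+\xi\rfloor$. This function is non-increasing with values in $\{0,a,\dots,ga\}$, so $g(w+1)$ bits describe it.

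At each $x$ it is unbiased and lies in a fixed interval of length $a$. By Hoeffding's lemma, $\hat K=\tilde K+\delta$ satisfies (1) with $\delta=a^2\ln2/8$. Thus

$$
\Psi(n)=O(gw+nk^2/g^2)=O((kw)^{2/3}n^{1/3}).
$$

*Lower bound.* The hypotheses give $k\le g\le n^{2/3}\le2^{2w/3}$. Split $X$ into $g$ consecutive blocks of equal size, and choose a threshold $\tau_j$ in block $j$. Define

$$
K_\theta(x)=a\,|\{j:x\le\tau_j\}| .
$$

Here $\theta$ lists the binary digits of the positions of the thresholds within their blocks, most significant first. It has $D=g(w-\log g)\ge gw/3$ bits.

We apply Lemma 4 with $m=1$. Suppose bit $t$ belongs to $\tau_j$. For $\sigma=1$, take the point of block $j$ whose position consists of the known digits of $\tau_j$ followed by $10\cdots0$. There $K_\theta=a(g-j+\theta_t)$, so we take $\psi_1(i)=a(g-j+i)$. For $\sigma=0$, take $x=0$, where $K_\theta=k$, and $\psi_0(i)=k+ai$. The lemma gives

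$$
\Psi(n)=\Omega(\min\{gw,\,nk^2/g^2\})=\Omega((kw)^{2/3}n^{1/3}).\qquad\square
$$
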